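\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tb}{\bar{t}}
\newcommand{\Pb}{\bar{P}}

\title{A short renewal analysis of event-triggered remote state estimation in the presence of an eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sensor that sends steady-state Kalman estimates of a linear system with spectral radius at most one, according to a threshold schedule. A legitimate estimator and an eavesdropper listen over independent Bernoulli links with positive reception probabilities. For this model, Lu, Leong and Quevedo obtained a recursion and a decay bound for the stationary distribution of the eavesdropper's error covariance, and showed that this covariance is nondecreasing in the threshold, both in distribution and on average. Their proof works with the balance equations of a two-dimensional infinite Markov chain. In this paper, we give a short proof of their whole theorem by cutting time at the interceptions. This yields one scalar recursion with nonnegative coefficients, from which the monotonicity in the threshold and a sharper decay bound follow in a few lines. The same recursion gives the eavesdropper's average covariance as the solution of a finite linear system.
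\end{abstract}

\noindent\textbf{Keywords:} remote state estimation, eavesdropping, threshold scheduling, renewal process

\section{Introduction}

A wireless sensor cannot choose who hears it. Every packet that improves the estimate of a legitimate receiver may also improve that of an eavesdropper, so the transmission schedule affects privacy as well as accuracy. To choose a schedule, one has to know how the eavesdropper's error depends on it.

For unstable systems, Tsiamis, Gatsis and Pappas \cite{tsiamis} showed how to obtain secrecy by withholding packets at random when the user has the better link. Leong, Quevedo, Dolz and Dey \cite{leong} allowed feedback from the estimator and found that optimal finite-horizon schedules have a threshold structure. Lu, Leong and Quevedo \cite{lu} (see also \cite{lujournal}) then analyzed threshold schedules for stable and marginally stable systems. Their main result, \cite[Theorem~5]{lu}, determines the stationary distribution at the eavesdropper and proves that it is monotone in the threshold, which allows the best threshold to be found by bisection.

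The proof in \cite{lu} tracks the holding times of both receivers jointly. It identifies the recurrent states and the block transition matrix of this chain, derives a delay recursion for its boundary probabilities, bounds them by a stability theorem for delay difference equations, and finally transfers these facts to the eavesdropper's marginal. We know of no other proof of the theorem. Joint chains are also used in later work on related models, for hacked sensors in \cite{hacking} and for the age of information under eavesdropping in \cite{chen,li}.

In the present paper we observe that the joint chain need not be solved. The gap after a transmission takes one of two values, and which one is independent of whether the packet was overheard. The interceptions therefore form a renewal process. Conditioning on one gap gives a recursion for the eavesdropper's distribution alone, and its coefficients are nonnegative, so inequalities pass through it directly. This proves every assertion of \cite[Theorem~5]{lu} under the same assumptions, without any lemma of \cite{lu}, the distribution at the legitimate estimator, or the stability theorem.

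The tools are classical. We use the renewal reward theorem \cite{ross,vlasiou} and the resulting formula for the age of a renewal process, which is familiar in the age of information literature \cite{inoue,sathya}. Our recursion is a renewal equation for the equilibrium distribution of a geometric sum; equilibrium distributions of compound sums are treated in general in \cite{willmot}. The device of summing a delay recursion and comparing thresholds by induction already appears in \cite[Proposition~4]{lu}, for the boundary probabilities. Our contribution is the reduction that lets these tools act directly on the distribution of interest.

Section~2 fixes the model. Section~3 gives the renewal lemma and the theorem, whose proof is completed in Appendix~A. Section~4 draws the consequences for choosing the threshold, Section~5 works out an example, and Section~6 concludes.

\medskip
\noindent\textit{Notations}: We write $\tr X$, $X^\top$ and $\rho(X)$ for the trace, transpose and spectral radius of $X$, and $X\le Y$ when $Y-X$ is positive semi-definite. The indicator of an event is $\mathbf{1}\{\cdot\}$, $\mathbb{N}=\{0,1,\dots\}$, and $0^0=1$. Statement numbers of \cite{lu} refer to the arXiv version.

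\section{Problem formulation}

\subsection{System model}

We use the model of \cite{lu}. The process and its measurements are
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $w_k$ and $v_k$ are independent zero-mean white Gaussian noises with covariances $Q>0$ and $R>0$, the pair $(A,C)$ is detectable, and $\rho(A)\le1$. The sensor's Kalman filter is in steady state, with posterior error covariance $\Pb$.

The links to the estimator and to the eavesdropper are described by mutually independent Bernoulli variables $\gamma_k,\gamma_k^e$, $k\ge1$, with
\[
\Prob(\gamma_k=1)=\lambda\in(0,1],\qquad \Prob(\gamma^e_k=1)=\lambda_e\in(0,1].
\]
Let $n_k$ and $n_k^e$ be the holding times of the two receivers, that is, the times since they last received a packet. Their initial values are arbitrary and fixed. Given a threshold $\tb\in\mathbb{N}$, the sensor transmits at time $k$ when $\nu_k=1$, where, as in \cite[Eqs.~(10)--(12)]{lu},
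\begin{equation}\label{model}
\nu_k=\mathbf{1}\{n_{k-1}\ge\tb\},\qquad
n_k=(1-\nu_k\gamma_k)(n_{k-1}+1),\qquad
n^e_k=(1-\nu_k\gamma^e_k)(n^e_{k-1}+1).
\end{equation}
A time with $\nu_k\gamma_k^e=1$ is called an \emph{interception}. The two error covariances are
\[
P_k=f^{n_k}(\Pb),\qquad P_k^e=f^{n_k^e}(\Pb),\qquad\text{where } f(X)=AXA^\top+Q.
\]

Put $c_j=\tr f^j(\Pb)\ge0$. We need two facts about this sequence. It is nondecreasing, because the measurement update gives $\Pb\le f(\Pb)$ and $f$ preserves order. It grows at most polynomially, because $\|A^j\|$ does so when $\rho(A)\le1$.

\subsection{Problem of interest}

Privacy is measured by
\[
J_e(\tb)=\lim_{K\to\infty}\frac1K\sum_{k=1}^K\tr\E[P_k^e].
\]
For a prescribed level $\underline{b}$, the design problem of \cite[Problem~2]{lu} is the following.

\medskip
\noindent\textbf{\underline{Problem 1:}} Find the least $\tb\in\mathbb{N}$ with $J_e(\tb)\ge\underline{b}$.

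\medskip
\noindent To solve it, one has to evaluate $J_e$ and to know that it is monotone.

\section{Distribution of the error covariance at the eavesdropper}

Let $\omega_j$ be the long-run fraction of time with $n_k^e=j$, and let $\phi_{0,j}$ be the long-run fraction with $(n_k,n_k^e)=(0,j)$. These are the stationary probabilities that bear the same names in \cite{lu}. Indeed, from any state the chain $(n_k,n_k^e)$ reaches $(0,0)$ within $\tb+1$ steps with probability at least $\lambda\lambda_e$, so it has a unique stationary distribution, given by its long-run fractions. We set $\omega_j=0$ for $j<0$ and
\[
q=1-\lambda_e,\qquad \alpha=(1-\lambda)q,\qquad \beta=\lambda q,\qquad \gamma=q^{\frac{1}{2(\tb+1)}}.
\]

We use the renewal reward theorem in the following standard form (see \cite[Section~3.6]{ross} and \cite{vlasiou}). Suppose that a sequence of nonnegative rewards $r_k$ consists of an almost surely finite initial segment with finite expected total, followed by i.i.d.\ cycles independent of that segment. If the length $T$ and the total reward $Y$ of a cycle have finite means, then
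\begin{equation}\label{reward}
\frac1K\sum_{k=1}^K r_k\to\frac{\E Y}{\E T}\quad\text{almost surely},
\qquad
\frac1K\sum_{k=1}^K \E r_k\to\frac{\E Y}{\E T}.
\end{equation}

\begin{lemma}\label{renewal}
The times between consecutive interceptions are i.i.d. If $T$ is one of them, then
\begin{equation}\label{split}
T\overset{d}{=}G+\xi T',
\end{equation}
where $G,\xi,T'$ are independent, $G$ equals $\tb+1$ with probability $\lambda$ and $1$ otherwise, $\xi$ is Bernoulli with mean $q$, and $T'$ is distributed as $T$. Moreover, for $j\ge0$ and $l\ge1$,
\begin{gather}
\omega_0=\frac{\lambda_e}{\lambda\tb+1},\qquad
\omega_j=\omega_0\Prob(T>j)\le\omega_0\,q^{\lfloor j/(\tb+1)\rfloor},\qquad
J_e(\tb)=\sum_{i\ge0}\omega_ic_i<\infty,\label{age}\\
\phi_{0,0}=\lambda\omega_0,\qquad
\lambda_e\phi_{0,l}=\beta(\omega_{l-1}-\omega_l).\label{boundary}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{model}), a transmission at time $k$ is followed by the next one after $G=1+\tb\gamma_k$ steps. Hence the estimator's receptions from time $k$ on, and the interceptions after time $k$, are a fixed function of $\gamma_k$ and the later link variables. These variables are independent of $\gamma_k^e$ and of everything before time $k$.

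This has two consequences. First, the interceptions cut the sequence $(\mathbf{1}\{n_k=0\},n_k^e)$ into an initial segment and, independent of it, i.i.d.\ cycles, each beginning with an interception. Second, the wait from any transmission to the first later interception is distributed as $T$, whatever the past and whether or not that transmission was overheard. Applying this to the first transmission after an interception, which comes $G$ steps later and is missed with probability $q$, gives (\ref{split}).

Any $\tb+1$ consecutive steps contain a transmission. So $T>j$ requires the first $\lfloor j/(\tb+1)\rfloor$ transmissions after the interception to be missed, and $\Prob(T>j)\le q^{\lfloor j/(\tb+1)\rfloor}$. The time of the first interception obeys the same bound. As $c_j$ grows at most polynomially, all expectations needed below for (\ref{reward}) are finite. Taking means in (\ref{split}) gives $\E T=(\lambda\tb+1)/\lambda_e$.

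During a cycle, $n_k^e$ takes each of the values $0,\dots,T-1$ once. Thus (\ref{reward}) with $r_k=\mathbf{1}\{n_k^e=j\}$ gives $\omega_j=\Prob(T>j)/\E T$, and with $r_k=c_{n_k^e}$ it gives $J_e=\sum_ic_i\Prob(T>i)/\E T$. This proves (\ref{age}).

In the same way, $\phi_{0,l}$ is $\omega_0$ times the probability that a cycle visits $(0,l)$. For $l=0$ this probability is $\lambda$. For $l\ge1$, let $u_l$ be the probability that $T\ge l$ and the sensor transmits $l$ steps after the cycle begins. The cycle visits $(0,l)$ exactly when this packet reaches the estimator alone, and $T=l$ exactly when it is overheard. Therefore $\phi_{0,l}=\omega_0\beta u_l$ and $\omega_{l-1}-\omega_l=\omega_0\Prob(T=l)=\omega_0\lambda_eu_l$, which proves (\ref{boundary}).
\end{proof}

We can now state the theorem of Lu, Leong and Quevedo. The recursion (\ref{key}) and the sharper bound (\ref{sharp}) are additions to their statement.

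\begin{theorem}[{cf.\ \cite[Theorem~5]{lu}}]\label{main}
In the model of Section~2,
\begin{equation}\label{key}
\omega_j=\omega_0\Prob(G>j)+\alpha\omega_{j-1}+\beta\omega_{j-\tb-1},\qquad j\ge0.
\end{equation}
In terms of the probabilities $\phi_{0,l}$, where $\phi_{0,0}=\lambda\lambda_e/(\lambda\tb+1)$,
\begin{equation}\label{original}
\begin{aligned}
\omega_0&=\frac{\lambda_e}{\lambda\tb+1},\\
\omega_j&=\alpha\omega_{j-1}+\phi_{0,0}, && 1\le j\le\tb,\\
\omega_j&=\alpha\omega_{j-1}+\phi_{0,0}-\lambda_e\sum_{l=0}^{j-1-\tb}\phi_{0,l}, && j>\tb.
\end{aligned}
\end{equation}
Furthermore:
\begin{itemize}
\item[(I)] $\omega_j\le\omega_{j-1}$ for every $j\ge1$.
\item[(II)] For $j\ge N\ge\tb$,
\begin{equation}\label{sharp}
\omega_j\le\alpha^{j-N}\omega_N+(j-N)\phi_{0,0}\gamma^{j}.
\end{equation}
In particular, for $j\ge N\ge3\tb+1$,
\begin{equation}\label{weak}
\omega_j\le\alpha^{j-N}\omega_N+(j-N)(1+\beta\tb)\phi_{0,0}\gamma^{j-1-3\tb}.
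\end{equation}
\item[(III)] If $0\le\tb_1\le\tb_2$, then $\sum_{j=0}^n\omega_j(\tb_1)\ge\sum_{j=0}^n\omega_j(\tb_2)$ for every $n\ge0$.
\item[(IV)] If $0\le\tb_1\le\tb_2$, then $J_e(\tb_1)\le J_e(\tb_2)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~A.

\begin{remark}
A larger threshold lengthens the cycles, but this fact alone does not give (III). For a general renewal process, changing $T$ from uniform on $\{1,3\}$ to uniform on $\{2,3\}$ raises $\omega_0+\omega_1$ from $3/4$ to $4/5$. This is why the comparison is made through (\ref{key}).
\end{remark}

\section{Optimization algorithm}

By (IV), Problem~1 can be solved by bisection once one feasible threshold is known. In \cite{lu}, the bisection is run on the truncated sum
\[
L(N,\tb)=\sum_{j=0}^N\omega_jc_j+\Big(1-\sum_{j=0}^N\omega_j\Big)c_{N+1}.
\]
Part (I) below recovers the properties of $L$ stated in \cite[Theorem~6]{lu}. Part (II) shows that the truncation can be avoided.

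\begin{corollary}\label{exact}
In the model of Section~2, the following hold.
\begin{itemize}
\item[(I)] For each $N\in\mathbb{N}$, $L(N,\tb)$ is nondecreasing in $\tb$, and
\[
0\le J_e(\tb)-L(N,\tb)\le\omega_0\sum_{j>N}c_j\,q^{\lfloor j/(\tb+1)\rfloor}.
\]
For fixed $\tb$, the right side tends to $0$ as $N\to\infty$.
\item[(II)] $J_e(\tb)=\tr X$, where $X$ is the unique solution of the linear matrix equation
\begin{equation}\label{matrix}
X=\omega_0\Big(\Pb+\lambda\sum_{j=1}^{\tb}f^j(\Pb)\Big)+\alpha f(X)+\beta f^{\tb+1}(X).
\end{equation}
\end{itemize}
\end{corollary}

The proof is in Appendix~B. If each bisection step evaluates $J_e$ by (\ref{matrix}), the search returns the exact solution of Problem~1.

\section{Numerical example}

Take $A=C=Q=1$ and $R=2$, so that $\Pb=1$ and $c_j=j+1$. Let $\lambda=\lambda_e=1/2$. Then $\alpha=\beta=1/4$ and $\omega_0=1/(\tb+2)$, and (\ref{key}) gives the following values of $\sum_{j\le n}\omega_j$:
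\[
\begin{array}{c|cccc}
 & n=0 & n=1 & n=2 & n=3\\ \hline
\tb=0 & 1/2 & 3/4 & 7/8 & 15/16\\
\tb=1 & 1/3 & 7/12 & 35/48 & 53/64\\
\tb=2 & 1/4 & 7/16 & 39/64 & 183/256
\end{array}
\]
Each column decreases, in agreement with Theorem~\ref{main}(III). Solving (\ref{matrix}) gives
\[
J_e(\tb)=\tb+\frac32+\frac1{\tb+2}.
\]
For $\underline{b}=5$, the optimal threshold is $4$, since $J_e(3)=47/10$ and $J_e(4)=17/3$.

\section{Conclusion}

Under a threshold schedule with independent Bernoulli links, the eavesdropper's holding time is the age of a renewal process whose cycles are geometric sums of two-valued gaps. This description gives the theorem of Lu, Leong and Quevedo without solving the joint chain. For $\rho(A)\le1$, it also turns the evaluation of the privacy constraint into a finite linear system.

\appendix

\section{Proof of Theorem \ref{main}}

\begin{proof}
In (\ref{split}), the sum exceeds $j$ exactly when either $G>j$, or $G\le j$, $\xi=1$ and $T'>j-G$. Separating the two values of $G$, we obtain
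\[
\Prob(T>j)=\Prob(G>j)+\alpha\,\mathbf{1}\{j\ge1\}\,\Prob(T>j-1)+\beta\,\mathbf{1}\{j>\tb\}\,\Prob(T>j-\tb-1).
\]
Multiplying by $\omega_0$ gives (\ref{key}). Here $\Prob(G>j)$ equals $1$ for $j=0$, $\lambda$ for $1\le j\le\tb$, and $0$ for $j>\tb$. By (\ref{boundary}), $\lambda\omega_0=\phi_{0,0}$ and, for $m\ge0$,
\[
\phi_{0,0}-\lambda_e\sum_{l=0}^m\phi_{0,l}=q\lambda\omega_0-\beta(\omega_0-\omega_m)=\beta\omega_m.
\]
With $m=j-\tb-1$, this turns (\ref{key}) into (\ref{original}).

\medskip
\textbf{(I)} This is immediate from $\omega_j=\omega_0\Prob(T>j)$.

\medskip
\textbf{(II)} Let $j>\tb$. By (\ref{key}), (\ref{age}) and the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\[
\omega_j-\alpha\omega_{j-1}=\beta\omega_{j-\tb-1}\le\phi_{0,0}\,q^{\lfloor j/(\tb+1)\rfloor}\le\phi_{0,0}\gamma^j.
\]
Iterating from $N\ge\tb$ gives $\omega_j\le\alpha^{j-N}\omega_N+\phi_{0,0}\sum_{l=N+1}^j\alpha^{j-l}\gamma^l$. Since $\alpha\le q\le\gamma<1$, this implies (\ref{sharp}), and (\ref{sharp}) implies (\ref{weak}).

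\medskip
\textbf{(III)} Put $F_{\tb}(n)=\sum_{j\le n}\omega_j(\tb)$. Summing (\ref{key}) over $0\le j\le n$ gives
\[
F_{\tb}(n)=\lambda_e\min\Big\{1,\frac{\lambda n+1}{\lambda\tb+1}\Big\}+\alpha F_{\tb}(n-1)+\beta F_{\tb}(n-\tb-1),\qquad n\ge0.
\]
We show $F_{\tb_1}(n)\ge F_{\tb_2}(n)$ by strong induction on $n$. Both sides vanish for $n<0$. For $n\ge0$, compare the three terms on the right. The first is nonincreasing in $\tb$ by inspection, and the second by the induction hypothesis. For the third, the induction hypothesis and the monotonicity of $F_{\tb_2}$ give
\[
F_{\tb_1}(n-\tb_1-1)\ge F_{\tb_2}(n-\tb_1-1)\ge F_{\tb_2}(n-\tb_2-1).
\]

\textbf{(IV)} Write $c_j=c_0+\sum_{n<j}(c_{n+1}-c_n)$. The increments are nonnegative and $\sum_j\omega_j=1$, so exchanging the order of summation in (\ref{age}) gives
\[
J_e(\tb)=c_0+\sum_{n\ge0}(c_{n+1}-c_n)\big(1-F_{\tb}(n)\big).
\]
By (III), every term is nondecreasing in $\tb$.
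\end{proof}

\section{Proof of Corollary \ref{exact}}

\begin{proof}
\textbf{(I)} We have $L(N,\tb)=\sum_j\omega_jc_{\min\{j,N+1\}}$. The proof of Theorem~\ref{main}(IV) applies to the nondecreasing sequence $c_{\min\{j,N+1\}}$ and gives the monotonicity. Also $J_e-L=\sum_{j>N}\omega_j(c_j-c_{N+1})$, so the two bounds follow from (\ref{age}). The upper bound is the tail of a convergent series.

\medskip
\textbf{(II)} The series $X=\sum_j\omega_jf^j(\Pb)$ has positive semi-definite terms, so by (\ref{age}) it converges and has trace $J_e(\tb)$. Since $f$ is affine and $\sum_j\omega_j=1$, we have $\sum_j\omega_jf^{j+m}(\Pb)=f^m(X)$ for every $m\in\mathbb{N}$. Multiplying (\ref{key}) by $f^j(\Pb)$ and summing over $j$ therefore gives (\ref{matrix}).

The linear part of the right side of (\ref{matrix}) has eigenvalues $\alpha\mu+\beta\mu^{\tb+1}$, where $\mu$ runs over the eigenvalues of $A\otimes A$. As $|\mu|\le1$, they have modulus at most $\alpha+\beta=q<1$. Hence the solution is unique.
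\end{proof}

\begin{thebibliography}{99}

\bibitem{tsiamis}
A.~Tsiamis, K.~Gatsis, G.~J.~Pappas.
State estimation with secrecy against eavesdroppers.
arXiv:1612.04942, 2016.

\bibitem{leong}
A.~S.~Leong, D.~E.~Quevedo, D.~Dolz, S.~Dey.
Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper.
\emph{IEEE Transactions on Automatic Control} 64(9):3732--3739, 2019.

\bibitem{lu}
J.~Lu, A.~S.~Leong, D.~E.~Quevedo.
An event-triggered transmission scheduling strategy for remote state estimation in the presence of an eavesdropper.
arXiv:1910.03759, 2019.

\bibitem{lujournal}
J.~Lu, A.~S.~Leong, D.~E.~Quevedo.
Optimal event-triggered transmission scheduling for privacy-preserving wireless state estimation.
\emph{International Journal of Robust and Nonlinear Control} 30(11):4205--4224, 2020.

\bibitem{hacking}
J.~Lu, D.~E.~Quevedo, V.~Gupta, S.~Dey.
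Stealthy hacking and secrecy of controlled state estimation systems with random dropouts.
arXiv:2011.03745, 2020.

\bibitem{chen}
H.~Chen, Q.~Wang, P.~Mohapatra, N.~Pappas.
Secure status updates under eavesdropping: age of information-based physical layer security metrics.
arXiv:2002.07340, 2020.

\bibitem{li}
B.~Li, N.~Pappas.
Joint accuracy and confidentiality in semantic-aware secure remote reconstruction.
arXiv:2605.00258, 2026.

\bibitem{ross}
S.~M.~Ross.
\emph{Stochastic Processes}, 2nd edition. Wiley, 1996.

\bibitem{vlasiou}
M.~Vlasiou.
Renewal processes with costs and rewards.
arXiv:1404.5601, 2014.

\bibitem{inoue}
Y.~Inoue, H.~Masuyama, T.~Takine, T.~Tanaka.
A general formula for the stationary distribution of the age of information and its application to single-server queues.
arXiv:1804.06139, 2018.

\bibitem{sathya}
N.~Sathyavageeswaran, R.~D.~Yates, A.~D.~Sarwate, N.~Mandayam.
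Privacy leakage in discrete time updating systems.
arXiv:2205.15630, 2022.

\bibitem{willmot}
G.~E.~Willmot, S.~Drekic, J.~Cai.
Equilibrium compound distributions and stop-loss moments.
\emph{Scandinavian Actuarial Journal} 2005(1):6--24, 2005.

\end{thebibliography}

\end{document}
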